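# MARTIN REPRESENTATION FOR STRONGLY CONVEX DYNAMIC PROGRAMMING OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ergodic equation of a stochastic control problem on an infinite graph of bounded degree. We assume that every transition is available at bounded cost, and that the dynamic programming operator is strongly convex modulo constants. A solution is then determined, up to a constant, by the asymptotic law of an optimal trajectory. For smooth operators, we show that the solutions modulo constants are in bijection with the probability measures on a compact boundary in two cases: on hyperbolic graphs, above the critical eigenvalue, and on $\mathbb Z^d$ or a nilpotent group, for translation invariant operators. These are nonlinear versions of theorems of Ancona, of Choquet and Deny, and of Margulis. In the same two cases, we also represent by measures all the positive solutions of multiplicative Bellman equations with finitely many actions and uniformly positive, bounded weights.

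**REPRÉSENTATION DE MARTIN POUR LES OPÉRATEURS DE PROGRAMMATION DYNAMIQUE FORTEMENT CONVEXES**

**Résumé.** Nous représentons par des mesures les fonctions harmoniques d'un opérateur de programmation dynamique fortement convexe, à coûts bornés, sur un graphe hyperbolique (au-dessus de la valeur propre critique) ou sur un groupe nilpotent (opérateur invariant, lisse ou multiplicatif à actions en nombre fini).

## VERSION ABRÉGÉE EN FRANÇAIS

Soit $g$ un opérateur convexe, croissant et additivement homogène sur un graphe infini de degré borné, vérifiant les hypothèses (A1) et (A2) ci-dessous. Lorsque $g$ est lisse, une fonction harmonique est déterminée, à une constante près, par la loi de sortie de sa chaîne optimale. Ces lois forment un ensemble convexe, stable par changement de densité (Théorème 2).

Sur un graphe hyperbolique, s'il existe une fonction uniformément strictement surharmonique, cet ensemble s'identifie à celui des probabilités sur le bord de Gromov (Théorème 3). Pour un opérateur invariant sur un groupe nilpotent, le bord est l'ensemble des homomorphismes harmoniques (Théorème 4). Les Théorèmes 3 et 5 traitent aussi l'équation $h=\max_aT_ah$.

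## 1. INTRODUCTION

A self-map $g$ of $\mathbb R^S$ is a *dynamic programming operator* if it is convex, order preserving, and commutes with the addition of constants. A function $u$ is *harmonic* if $g(u)=u$, and *super-harmonic* if $g(u)\le u$. The ergodic equation $g(u)=\lambda+u$ reduces to this form on replacing $g$ by $g-\lambda$.

When $S$ is finite, Akian and Gaubert [1] showed that a harmonic function is determined by its values on a set of critical nodes. Cochet-Terrasson and Gaubert [5] deduced a nonlinear notion of reduced super-harmonic function, which they used to handle the degenerate steps of policy iteration.

When $S$ is infinite, optimal trajectories may escape to infinity, and the critical nodes must be replaced by a boundary. This has been done in two cases, both of which are linear in a suitable algebra.

If $g(u)=\log(Pe^u)$ for a Markov kernel $P$, then Martin's theory [6] identifies the harmonic functions with the measures on the minimal Martin boundary. This boundary was determined by Choquet and Deny [4] and by Doob, Snell and Williamson [7] for lattices, by Margulis [13] for nilpotent groups, and by Ancona [3] for hyperbolic graphs. If the control problem is deterministic, then $g$ is max-plus linear, and the analogous representation is due to Akian, Gaubert and Walsh [2].

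In general there is no superposition principle, and no Green kernel from which to build a boundary. For controlled diffusions, Kaise and Sheu [12] and Ichihara [11] obtained uniqueness results in the recurrent case, and showed that the optimal processes are transient away from the critical eigenvalue. We know of no earlier description of all the solutions in the transient nonlinear case.

We give such a description for strongly convex operators on graphs of bounded degree, when all transitions have bounded cost. The measure attached to a harmonic function is the asymptotic law of its optimal trajectory. For $g(u)=\log(Pe^u)$, this is Martin's measure.

For smooth operators on any such graph, this law determines the function, and the laws which occur form a convex set, stable under changes of density (Theorem 2). We then identify this set with the set of *all* probability measures on an explicit boundary. On a hyperbolic graph, above the critical eigenvalue, this is the Gromov boundary, and no invariance is required (Theorem 3). For an invariant operator on a nilpotent group, it is the set of harmonic homomorphisms (Theorem 4).

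Theorem 3 also gives a representation, possibly non-unique, without smoothness. It therefore covers the positive solutions of the polyhedral equation $h=\max_aT_ah$. On nilpotent groups, we show that these solutions are obtained, in a unique way, by applying the spectral projector of [1, 5] to Laplace transforms of measures (Theorem 5).

Strong convexity cannot simply be dropped (Example 1). In particular, our results do not contain those of [2], and they do not cover polyhedral operators with additive rewards.

The proofs use Perron's method and an exponential change of variables of the kind used in [12]. The variance estimate in Section 4 is modelled on stochastic localization [9], and the reduction of nilpotent groups to lattices follows the idea of [13].

## 2. REDUCED SUPER-HARMONIC FUNCTIONS AND EXIT LAWS

Let $S$ be an infinite connected undirected graph of bounded degree, possibly with loops. We fix a node $o$, and write $|x|=\operatorname{dist}(o,x)$. Let $N(x)$ be the set of neighbours of $x$. We assume that $g(u)(x)=g_x(u)$ depends only on the restriction of $u$ to $N(x)$. Then
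$$g_x(\xi)=\max_\pi\,\big(r_x(\pi)+\pi\cdot\xi\big),$$
where $\pi$ ranges over the probability vectors on $N(x)$, and $-r_x$ is the convex conjugate of $g_x$. The maximizers form the subdifferential $\partial g_x(\xi)$.

Put $\operatorname{osc}\xi=\max\xi-\min\xi$. **Throughout the paper we assume (A1) and (A2).** All constants are independent of $x$.

**(A1)** There is $M>0$ such that $|g_x(\xi)-\max\xi|\le M$ for all $\xi$.

**(A2)** For every $L$ there is $\kappa>0$ such that
$$g_x(\xi')\ge g_x(\xi)+\pi\cdot(\xi'-\xi)+\kappa\operatorname{osc}(\xi'-\xi)^2$$
whenever $\operatorname{osc}\xi\le L$, $\operatorname{osc}\xi'\le L$ and $\pi\in\partial g_x(\xi)$.

We call $g$ *smooth* if, for every $L$, the gradients $\nabla g_x$ exist and are Lipschitz on $\{\operatorname{osc}\xi\le L\}$, uniformly in $x$.

For instance, (A1) and (A2) hold for
$$g_x(\xi)=\max_{a\in\mathcal A}\ \log\sum_{y\in N(x)}T_a(x,y)e^{\xi_y},\tag{1}$$
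if $\mathcal A$ is finite and the weights lie between two positive constants. Indeed, the Hessian of each term is a covariance matrix. Here $u$ is harmonic if and only if $h=e^u$ solves $h=\max_aT_ah$. Finite convex combinations of maps $t\log\sum_yT(x,y)e^{\xi_y/t}$, with different $t>0$ and $T$, give smooth examples.

By (A1), super-harmonic functions are $M$-Lipschitz. Hence the set $\mathcal H$ of harmonic functions vanishing at $o$ is compact for pointwise convergence. We fix $\kappa<1$ satisfying (A2) for $L=2M+1$. Lowering one coordinate of $\xi$ by $1$ in (A2), we get
$$\pi_y\ge\kappa\quad\text{for all }y\in N(x),\qquad\text{if }\pi\in\partial g_x(\xi)\text{ and }\operatorname{osc}\xi\le2M.\tag{2}$$
The letters $c,C$ denote positive constants which do not depend on the harmonic functions under consideration.

Let $(X_n)$ be the canonical path in $S$, with filtration $(\mathcal F_n)$, and let $\mathcal I$ be the $\sigma$-field of shift invariant events. A law on paths is *optimal* for a harmonic function $u$ if the conditional law of $X_{n+1}$ given $\mathcal F_n$ always belongs to $\partial g_{X_n}(u)$. Paths start from $o$, unless a subscript indicates another node.

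If $g$ is smooth, there is a single optimal law $P^u$, which is that of a Markov chain. Its restriction $\nu_u$ to $\mathcal I$ is the *exit law* of $u$.

**Lemma 1.** *Let $P$ be optimal for a harmonic function $u$, and let $v$ be super-harmonic. Put*
$$f=v-u,\qquad\omega(x)=\operatorname{osc}f|_{N(x)},\qquad A_n=\sum_{k<n}\omega(X_k)^2,\qquad\beta=4\kappa.$$
*Then $f(X_n)+\kappa A_n$ and $\exp(\beta f(X_n)+2\kappa^2A_n)$ are supermartingales. So is $e^{\beta f(X_n)}$, and $f(X_n)$ converges almost surely in $[-\infty,\infty)$.*

*Proof.* If $\pi\in\partial g_x(u)$, then (A2) gives $\pi\cdot f\le f(x)-\kappa\omega(x)^2$. By Hoeffding's lemma,
$$\pi\cdot e^{\beta f}\le\exp\big(\beta\,\pi\cdot f+\beta^2\omega(x)^2/8\big)\le\exp\big(\beta f(x)-2\kappa^2\omega(x)^2\big).\qquad\square$$

**Lemma 2.** *Let $P$ and $Q$ be optimal for $u\in\mathcal H$ and $v\in\mathcal H$, respectively. If $W=\limsup_n(v-u)(X_n)$ has the same law under $P$ and $Q$, then $u=v$.*

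*Proof.* Lemma 1 and Fatou's lemma give $\mathbb E_Pe^{\beta W}\le1$ and $\mathbb E_Qe^{-\beta W}\le1$. Hence $\mathbb E_P\cosh(\beta W)\le1$, so $W=0$ almost surely. The positive supermartingale $e^{\beta(v-u)(X_n)}$ starts from $1$ and tends to $1$, so it is constant. By (2), every node is visited with positive probability. $\square$

In the rest of this section, $g$ is smooth. Let $u,v$ be harmonic, and keep the notation of Lemma 1. By (2), the relative entropy of $\nabla g_x(u)$ with respect to $\nabla g_x(v)$ is at most $C\omega(x)^2$. Thus, for every stopping time $\tau$,
$$\operatorname{Ent}\big(P^u|_{\mathcal F_\tau}\,\big|\,P^v|_{\mathcal F_\tau}\big)\le C\,\mathbb E^uA_\tau.\tag{3}$$
Lemma 1 gives $\kappa\,\mathbb E^uA_\infty\le f(o)-\inf f$. Therefore,
$$v-u\text{ bounded below}\ \Longrightarrow\ P^u\ll P^v.\tag{4}$$

The next result is an analogue of [5, Theorem 1], in which the invariant events play the role of the critical nodes. Given a harmonic function $w$, we define the *$w$-trace* of a super-harmonic function $v$ as the $P^w$-almost sure limit of $(v-w)(X_n)$.

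**Theorem 1.** *Let $g$ be smooth, let $w$ be harmonic, and let $\varphi$ be a bounded invariant random variable. Each of the following conditions is satisfied by exactly one function $u$, the same for both:*

*(i) $u$ is harmonic, $u-w$ is bounded, and the $w$-trace of $u$ is $\varphi$;*

*(ii) $u$ is the least super-harmonic function with $w$-trace at least $\varphi$.*

*Moreover, for a constant $B$ depending only on $g$,*
$$\mathbb E^w_x\varphi\le u(x)-w(x)\le B^{-1}\log\mathbb E^w_xe^{B\varphi}.\tag{5}$$

*Proof.* Let $u_-\le u_+$ be the two bounds in (5), with $w$ added. By convexity, $g(u_-)\ge u_-$.

We check that $g(u_+)\le u_+$ if $B$ is large. Put $h(x)=\mathbb E_x^we^{B\varphi}$. Fix $x$, and let $\pi=\nabla g_x(w)$ and $\eta_y=B^{-1}\log(h(y)/h(x))$. Since $h$ is harmonic for the chain, (2) gives $|B\eta_y|\le\log(1/\kappa)$. Hence
$$1=\pi\cdot e^{B\eta}\ge1+B\,\pi\cdot\eta+cB^2\|\eta\|_\infty^2.$$
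By smoothness,
$$g_x(w+\eta)-w(x)\le\pi\cdot\eta+C\|\eta\|_\infty^2\le(C-cB)\|\eta\|_\infty^2\le0,$$
as required.

The iterates $g^k(u_-)$ thus increase to a harmonic function $u\le u_+$. By martingale convergence, both bounds in (5) tend to $\varphi$ along the chain, so $u$ satisfies (i).

Now let $u$ be any function satisfying (i), and let $v$ be super-harmonic with $w$-trace at least $\varphi$. By (4), $\lim(v-u)(X_n)\ge0$ holds $P^u$-almost surely. The supermartingale $e^{\beta(v-u)(X_n)}$ is therefore always at least $1$, and $v\ge u$. So (i) implies (ii), which also proves uniqueness. $\square$

**Theorem 2.** *Let $g$ be smooth. The map $u\mapsto\nu_u$ is injective on $\mathcal H$. Its image is convex and closed in total variation, and it contains every probability measure on $\mathcal I$ that is absolutely continuous with respect to one of its elements.*

*Proof.* Injectivity follows from Lemma 2.

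*Closedness.* Writing $\|\cdot\|$ for the total variation distance, we claim that
$$\|P^u-P^v\|\le C\|\nu_u-\nu_v\|^{1/2}\qquad(u,v\in\mathcal H).\tag{6}$$
Put $\varepsilon=\|\nu_u-\nu_v\|$. The measure $m=\nu_u\wedge\nu_v$ has mass $1-\varepsilon$. The variable $W$ of Lemma 2 is finite $m$-almost everywhere, and $\int e^{-\beta W}dm\le1$. Hölder's inequality gives
$$1-\varepsilon\le\Big(\int e^{\beta W/2}dm\Big)^{2/3}.$$
Since $e^{\beta f(X_n)/2}$ is a supermartingale, the Cauchy–Schwarz inequality and Lemma 1 yield
$$(1-\varepsilon)^3\le\big(\mathbb E^ue^{\beta f(X_n)/2}\big)^2\le\mathbb E^ue^{-2\kappa^2A_n}.$$
Hence $\mathbb E^u\min(A_\infty,1)\le C\varepsilon$.

Let $\tau$ be the first $n$ such that $A_{n+1}>1$. This is a stopping time, and both $\mathbb E^uA_\tau$ and $P^u(\tau<\infty)$ are at most $C\varepsilon$. Now (6) follows from (3) and Pinsker's inequality.

If $\nu_{u_k}$ converges in total variation, then so does $P^{u_k}$, by (6). Along a subsequence, $u_k\to u\in\mathcal H$, and then $P^{u_k}\to P^u$ on cylinders. So the limit of $\nu_{u_k}$ is $\nu_u$.

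*Changes of density.* Fix $w\in\mathcal H$. For $\varphi\in L^\infty(\nu_w)$, let $u_\varphi$ be given by Theorem 1, and put $\Phi(\varphi)=u_\varphi(o)$. By (ii), $\Phi$ is $1$-Lipschitz. By (4), $P^{u_\varphi}$ and $P^w$ are equivalent. We may thus apply (5) with $u_\varphi$ in place of $w$:
$$t\int\psi\,d\nu_{u_\varphi}\le\Phi(\varphi+t\psi)-\Phi(\varphi)\le B^{-1}\log\int e^{Bt\psi}d\nu_{u_\varphi}.$$
So $\Phi$ is Gâteaux differentiable, with derivative $\nu_{u_\varphi}$.

Let $\rho$ be a bounded probability density with respect to $\nu_w$. By Lemma 1 and Jensen's inequality,
$$\Phi(\varphi)\ge\beta^{-1}\log\int e^{\beta\varphi}d\nu_w\ge\int\varphi\rho\,d\nu_w-\beta^{-1}\log\|\rho\|_\infty.$$
A continuous, Gâteaux differentiable function on a Banach space that is bounded below has derivatives of arbitrarily small norm [8]. Applying this to $\Phi(\varphi)-\int\varphi\rho\,d\nu_w$, we find that $\rho\nu_w$ is a limit of exit laws in total variation. So it is an exit law. By closedness again, the same holds for unbounded densities.

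*Convexity.* By (4) and the previous step, it suffices to show that any $u,v\in\mathcal H$ have a common harmonic majorant. We show that $s=b^{-1}\log(e^{bu}+e^{bv})$ is super-harmonic for small $b>0$. The iterates of $\max(u,v)$ then increase to the required majorant.

Fix $x$, and put
$$\xi_y=u(y)-u(x),\qquad\xi'_y=v(y)-v(x),\qquad t=e^{bu(x)-bs(x)}.$$
Since $g_x(\xi)=g_x(\xi')=0$, the vector $\xi-\xi'$ is neither positive nor negative, so $\|\xi-\xi'\|_\infty\le\omega(x)$. Taylor's formula gives
$$s(y)-s(x)\le t\xi_y+(1-t)\xi'_y+Cb\,t(1-t)\omega(x)^2.$$
By (A2), $g_x(t\xi+(1-t)\xi')\le-\kappa t(1-t)\omega(x)^2$. Thus $g_x(s)\le s(x)$ when $Cb\le\kappa$. $\square$

We call a harmonic function $u$ *minimal* if every harmonic function $v\le u$ differs from $u$ by a constant.

**Corollary 1.** *If $g$ is smooth, a harmonic function $u$ is minimal if and only if $\nu_u$ takes only the values $0$ and $1$.*

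*Proof.* If $\nu_u$ is trivial and $v\le u$, then $\nu_v=\nu_u$ by (4), and Theorem 2 applies. If $\nu_u$ is not trivial, apply Theorem 1 with $w=u$ and a nonconstant $\varphi\le0$. $\square$

## 3. HARMONIC FUNCTIONS ON HYPERBOLIC GRAPHS

We now assume that $S$ is hyperbolic in the sense of Gromov, and denote its boundary by $\partial S$, see [10]. The *critical eigenvalue* of $g$ is the infimum of the numbers $\lambda$ such that $g(w)\le\lambda+w$ for some $w$. Hypothesis (7) below says that the eigenvalue $0$ lies above it. For $g(u)=\log(Pe^u)$, this is Ancona's condition that $P$ have spectral radius less than one.

**Theorem 3.** *Assume that $S$ is hyperbolic, and that*
$$g(w_0)\le w_0-\varepsilon\quad\text{for some }w_0\in\mathbb R^S\text{ and }\varepsilon>0.\tag{7}$$
*Under any optimal law, $X_n$ converges almost surely to a point $X_\infty\in\partial S$. For every probability measure $\mu$ on $\partial S$, there is exactly one $u_\mu\in\mathcal H$ having an optimal law under which $X_\infty$ has distribution $\mu$.*

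*The map $\mu\mapsto u_\mu$ is continuous for the weak topology, and onto $\mathcal H$. If the maps $g_x$ are differentiable, it is a homeomorphism.*

We need a geometric lemma. Let $(x|y)_z$ denote the Gromov product. For small $\alpha>0$, the function $\varrho(x,y)=e^{-\alpha(x|y)_z}$ satisfies
$$\varrho(x,y)\le\sqrt2\max\big(\varrho(x,x'),\varrho(x',y)\big).$$
Splitting a chain at its middle link, one obtains by induction the classical inequality $\varrho(x_k,x_l)\le2\sum_{k\le n<l}\varrho(x_n,x_{n+1})$. For a path, this gives
$$e^{-\alpha(x_k|x_l)_z}\le C\sum_{k\le n<l}e^{-\alpha\operatorname{dist}(z,x_n)}\qquad(k<l).\tag{8}$$

**Lemma 3.** *For every $a>0$ there is $D$ with the following property. A path from $o$ such that $|x_n|\ge an$ for all large $n$ converges to a point of $\partial S$. If $\gamma$ is a geodesic ray from $o$ to this point, the integers $r$ such that $\gamma(r)$ is at distance more than $D$ from the path have upper density at most $1/3$.*

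*Proof.* Convergence follows from (8) with $z=o$. Now take $z=\gamma(r)$. For large $l$, the product $(o|x_l)_z$ is bounded by the hyperbolicity constant. So (8) gives
$$\sum_ne^{-\alpha\operatorname{dist}(\gamma(r),x_n)}\ge c.$$
Sum this inequality over the exceptional integers $r\le R$. The total contribution of the indices $n\ge2R/a$ tends to $0$ as $R\to\infty$. A ball of radius $j$ contains at most $2j+1$ points of $\gamma$, so every other index contributes at most $\sum_{j>D}(2j+1)e^{-\alpha j}$. It remains to choose $D$ large. $\square$

*Proof of Theorem 3. Speed.* Let $u$ be harmonic on $\{|x|<R\}$, where $R\le\infty$. Consider an optimal law, stopped at the exit time $\tau$ of this ball, and put $f=w_0-u$. For $n<\tau$, the variables
$$\min\big(f(X_{n+1})-f(X_n),\,2M\big)$$
lie in $[-2M,2M]$ and have conditional mean at most $-\varepsilon$. The truncation is inactive if $n+1<\tau$. Also $f(x)-f(o)\ge-2M|x|$. With $a=\varepsilon/(4M)$, Azuma's inequality therefore gives
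$$P(n<\tau,\ |X_n|<an)\le e^{-cn}.\tag{9}$$
If $R$ is finite, then $\tau$ is finite. If $R=\infty$, then Lemma 3 applies to almost every path, and $X_\infty$ exists.

*Passage to the limit.* Consider a sequence $(u_k,P_k)$ of such pairs, with $u_k(o)=0$ and with radii infinite or tending to infinity. Assume that the laws of $X_\tau$ converge to $\mu$ on the compact space $S\cup\partial S$.

Along a subsequence, $u_k\to u\in\mathcal H$, and $P_k\to P$ on cylinders. The law $P$ is optimal for $u$, since subdifferentials have closed graphs. By (8) and (9), $(X_n|X_\tau)_o$ tends to infinity in probability as $n\to\infty$, uniformly over the pairs whose radius exceeds $n$. Hence $X_\infty$ has law $\mu$ under $P$.

*Existence.* Let $\nu$ be a probability measure with full support on the sphere $\{|x|=R\}$, with $R\ge2$. Consider the convex program
$$\text{minimize }u(o)-\nu\cdot u,\quad\text{subject to }g_x(u)\le u(x)\text{ for }|x|<R.$$
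By (A1), the values of a feasible $u$ are at most $u(o)+RM$, and its interior values are at least $u(o)-RM$. Since $\nu$ has full support, the minimum is attained.

The function $w_0$ is strictly feasible. So at a minimizer $u$ there are multipliers $t(x)\ge0$ and subgradients $\pi_x\in\partial g_x(u)$ such that
$$t(y)=\mathbf 1_{y=o}+\sum_xt(x)\pi_x(y)\quad(|y|<R),\qquad\nu(y)=\sum_xt(x)\pi_x(y)\quad(|y|=R).$$
Inequality (2) applies when $|x|\le R-2$. By induction on $|x|$, all the multipliers are positive, so $u$ is harmonic on $\{|x|<R\}$. The equations above then show that $t(x)$ is the expected number of visits to $x$ of the chain $(\pi_x)$, and that $X_\tau$ has law $\nu$.

A finitely supported measure on $\partial S$ is a limit of such measures $\nu$, as $R\to\infty$. Passing to the limit proves existence for finitely supported $\mu$. A second passage to the limit proves it for all $\mu$.

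*Uniqueness.* Let $X$ and $Y$ be optimal trajectories for $u,v\in\mathcal H$, whose limits have the same law. Couple them so that $X_\infty=Y_\infty$, and put $\bar f=\arctan(v-u)$. By Lemma 1, both $\bar f(X_n)$ and $\bar f(Y_n)$ converge.

Given $X_0,\dots,X_n$, any node within distance $2D$ of $X_n$ is visited in the next $2D$ steps with probability at least $\kappa^{2D}$. The conditional Borel–Cantelli lemma therefore gives
$$\max_{\operatorname{dist}(y,X_n)\le2D}|\bar f(y)-\bar f(X_n)|\to0\quad\text{almost surely}.$$
Apply Lemma 3 to both paths, with the same ray. It shows that they come within distance $2D$ of each other arbitrarily far from $o$. Thus $\bar f(X_n)$ and $\bar f(Y_n)$ have the same limit, and $u=v$ by Lemma 2.

Continuity follows from uniqueness and the passage to the limit. The map is onto because every harmonic function has an optimal law. In the differentiable case this law is unique, so the map is a continuous bijection between compact spaces. $\square$

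## 4. HARMONIC FUNCTIONS ON LATTICES AND NILPOTENT GROUPS

Let $S$ now be an infinite nilpotent group with a finite symmetric generating set $N$, and let
$$g(u)(x)=F\big((u(xe))_{e\in N}\big).$$
For a homomorphism $\theta:S\to\mathbb R$, we put $H(\theta)=F((\theta(e))_{e\in N})$. The set $\Sigma=\{H=0\}$ of harmonic homomorphisms is compact. When $\min H<0$, it is the boundary of a convex body.

**Theorem 4.** *Let $g$ be a smooth invariant operator on a nilpotent group, as above. For every $u\in\mathcal H$, the limit*
$$\Theta(z)=\lim_n\,\big(u(X_nz)-u(X_n)\big),\qquad z\in S,$$
*exists $P^u$-almost surely and belongs to $\Sigma$. The map sending $u$ to the law $\mu_u$ of $\Theta$ is a homeomorphism from $\mathcal H$ onto the set of probability measures on $\Sigma$.*

The next two lemmas do not require smoothness.

**Lemma 4.** *Every harmonic function factors through the largest free abelian quotient $\mathbb Z^d$ of $S$.*

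*Proof.* Let $z$ be a central element with $\liminf|z^k|/k=0$, and let $u$ be harmonic. The number $s=\inf_x(u(xz)-u(x))$ is finite. Taking a limit of normalized left translates of $u$, we obtain a harmonic function $\tilde u$ for which the same infimum is attained.

The function $\tilde u(\cdot\,z)=\tilde u(z\,\cdot)$ is harmonic too. By Lemma 1 and (2), its difference with $\tilde u$, having a minimum, is constant. Hence $|ks|\le M|z^k|$ for all $k$, so $s=0$. Applying this also to $z^{-1}$, we see that $u$ is invariant under $z$.

If $S$ is not abelian, the last nontrivial term of its lower central series is generated by central commutators $z=[x,y]$. They satisfy $z^{k^2}=[x^k,y^k]$, so the argument applies to them. If $S$ is abelian, it applies to the torsion elements. Our assumptions pass to quotients, and we conclude by induction. $\square$

Optimal laws project onto optimal laws, so we assume from now on that $S=\mathbb Z^d$ and $o=0$. We write $\theta(z)=\theta\cdot z$, and $|\cdot|$ now denotes the Euclidean norm.

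**Lemma 5.** *Under any optimal law for a harmonic function $u$, started from any $x$, the limit $\Theta$ exists and belongs to $\Sigma$. Moreover, $u(x+z)\ge u(x)+\mathbb E_x\Theta\cdot z$ for all $z$.*

*Proof.* The translate $u(\cdot+z)$ is harmonic, so $u(X_n+z)-u(X_n)$ is a bounded supermartingale. This gives the limit and the inequality. By (2), every step $e\in N$ occurs infinitely often, so $\Theta(z+e)=\Theta(z)+\Theta(e)$. Thus $\Theta$ is linear. Passing to the limit in $g(u)(X_n)=u(X_n)$ gives $H(\Theta)=0$. $\square$

Assume now that $g$ is smooth. On the compact convex set $K=\{H\le0\}$, the function $H$ is strongly convex and has a Lipschitz gradient. For $\theta\in K$, let $\pi_\theta=\nabla F((\theta\cdot e)_e)$. This is a probability measure on $N$, with mean $\nabla H(\theta)$.

Given $u\in\mathcal H$, let $\pi(x)$ be the step distribution of its chain at $x$, and put
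$$p(x)=\mathbb E^u_x\Theta\in K,\qquad\delta(x)=-H(p(x))\ge0.$$
By Lemma 5,
$$p(x)\cdot(y-x)\le u(y)-u(x)\le p(y)\cdot(y-x).\tag{10}$$

**Lemma 6.** *For all $x,y\in\mathbb Z^d$, $\theta\in K$ and $n\ge1$,*
$$|\pi(x)-\pi_\theta|\le C\big(|p(x)-\theta|+\delta(x)\big),\tag{11}$$
$$\delta(y)+|p(y)-p(x)|^2\le C\big(\delta(x)+n^{-2}|y-x-n\nabla H(p(x))|^2\big),\tag{12}$$
$$\mathbb E^u\big[\delta(X_n)+|p(X_n)-\Theta|^2\big]\le C/n,\qquad\mathbb E^u|X_n-n\nabla H(\Theta)|\le C\sqrt n.\tag{13}$$

*Proof.* Put $a_e=u(x+e)-u(x)-p(x)\cdot e\ge0$. We have $F((p(x)\cdot e+a_e)_e)=0$. Monotonicity, convexity and (2) give
$$\delta(x)\le\max_ea_e\le\delta(x)/\kappa.$$
The upper bound and smoothness prove (11).

Put $q=p(y)-p(x)$ and $z=y-x-n\nabla H(p(x))$. By (10), $q\cdot(y-x)\ge0$. By strong convexity,
$$\delta(y)+c|q|^2\le\delta(x)-q\cdot\nabla H(p(x))\le\delta(x)+|q||z|/n.$$
This proves (12).

Since $H(\Theta)=0$, expanding $H$ around $p(x)$ shows that $\delta(x)$ is comparable to $\mathbb E^u_x|\Theta-p(x)|^2$. By (10), $(p(x+e)-p(x))\cdot e\ge a_e$. Hence the martingale $p(X_n)=\mathbb E^u[\Theta\mid\mathcal F_n]$ moves by at least $c\,\delta(X_n)$ with conditional probability at least $\kappa$. So $V_n=\mathbb E^u|\Theta-p(X_n)|^2$ satisfies
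$$V_n-V_{n+1}\ge c\,\mathbb E^u\delta(X_n)^2\ge cV_n^2.$$
It follows that $V_n\le C/n$, which proves the first bound in (13).

By (11), the mean of $\pi(X_k)$ is within $C/\sqrt{k+1}$ of $\nabla H(\Theta)$ in $L^1$. Summing over $k<n$ and adding the martingale part of $X_n$ gives the second bound. $\square$

Thus, two optimal trajectories with the same $\Theta$ are at distance of order at most $\sqrt n$ at time $n$. We next show that the chain explores all the positions at this scale. Given $R\ge1$ and the path up to time $2n$, we call $y\in\mathbb Z^d$ *$R$-admissible* if $n\delta(X_n)\le R^2$, and if both $X_{2n}-X_n$ and $y-X_{2n}$ are within $R\sqrt n$ of $n\nabla H(p(X_n))$.

**Lemma 7.** *For all $R\ge1$ and $\eta>0$ there is $c(R,\eta)>0$ such that, for large $n$ and every $R$-admissible $y$,*
$$P^u\big(|X_{3n}-y|\le\eta\sqrt n\ \big|\ \mathcal F_{2n}\big)\ge c(R,\eta).$$

*Proof.* Condition on $\mathcal F_{2n}$, and put $\theta=p(X_n)$. The set $N$ affinely spans $\mathbb R^d$, and $\pi_\theta\ge\kappa$. So there is a probability measure $\pi_*$ on $N$, with mean $(y-X_{2n})/n$, such that $|\pi_*-\pi_\theta|\le CR/\sqrt n$.

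Let $Q$ be the law of the random walk $(Z_j)_{j\le n}$ started from $X_{2n}$ with step distribution $\pi_*$. Apply (12) to the points $X_n$ and $Z_j$, with $n+j$ in place of $n$. Together with (11), this gives
$$\mathbb E_Q|\pi(Z_j)-\pi_*|^2\le CR^2/n.$$
By (2), the relative entropy of $Q$ with respect to the conditional law $P$ of $(X_{2n+j})_{j\le n}$ is at most $CR^2$.

Let $J$ be the event that the endpoint is within $\eta\sqrt n$ of $y$. By the central limit theorem, $Q(J)\ge c(\eta)>0$ for large $n$, uniformly in $\pi_*$. We conclude by the entropy inequality
$$Q(J)\log\frac1{P(J)}\le\operatorname{Ent}(Q|P)+\log2.\qquad\square$$

*Proof of Theorem 4. Injectivity.* Assume that $\mu_u=\mu_v$. Couple the chain $X$ of $u$ and the chain $Y$ of $v$ so that they have the same $\Theta$. Put $f=v-u$ and $\bar f=\arctan f$, and fix $R\ge1$ and $\eta\in(0,1)$.

By (13), with probability at least $1-C/R$, the following bounds hold for $X$, together with the same bounds for $Y$ and $v$:
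$$|X_k-k\nabla H(\Theta)|\le R\sqrt n\quad(k=n,2n,3n),\qquad\delta(X_n)+|p(X_n)-\Theta|^2\le R^2/n.\tag{14}$$
On this event, $Y_{3n}$ is $CR$-admissible for $X$.

Let $B_n$ be the event that, for some $CR$-admissible $y$, all the points $y'$ within $\eta\sqrt n$ of $y$ satisfy $|\bar f(y')-\bar f(X_{2n})|>\eta$. This event depends only on $X_0,\dots,X_{2n}$. By Lemmas 7 and 1,
$$c(CR,\eta)\,P^u(B_n)\le P^u\big(|\bar f(X_{3n})-\bar f(X_{2n})|>\eta\big)\longrightarrow0.$$
Hence, with probability at least $1-C/R-o(1)$, the bounds (14) hold and there is a point $y'$ such that
$$|y'-Y_{3n}|\le\eta\sqrt n,\qquad|\bar f(y')-\bar f(X_{2n})|\le\eta.$$

Apply (12) to $u$ with base point $X_n$, and to $v$ with base point $Y_n$, with $2n$ in place of $n$. It shows that, for both functions, the slopes $p(y')$ and $p(Y_{3n})$ are within $CR/\sqrt n$ of $\Theta$. By (10), it follows that $|f(y')-f(Y_{3n})|\le CR\eta$.

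Thus $|\bar f(X_{2n})-\bar f(Y_{3n})|\le CR\eta$ with probability at least $1-C/R-o(1)$. Let $n\to\infty$, then $\eta\to0$, then $R\to\infty$. We find that $f(X_n)$ and $f(Y_n)$ have the same limit almost surely. By Lemma 2, $u=v$.

*Continuity.* If $u_k\to u$ in $\mathcal H$, the laws of $X_n/n$ converge for each $n$. Since (13) is uniform over $\mathcal H$, the laws of $\nabla H(\Theta)$ converge. The map $\nabla H$ is continuous and injective on $\Sigma$, so $\mu_{u_k}\to\mu_u$.

*Surjectivity.* Since $p(X_n)\to\Theta$ and $\delta(X_n)\to0$, (11) and the martingale law of large numbers give $X_n/n\to\nabla H(\Theta)$ almost surely. So $\mu_u$ is the image of $\nu_u$ under an invariant map which does not depend on $u$. By Theorem 2, the measures $\mu_u$ form a convex set. This set is compact, by continuity. It contains the Dirac masses, which correspond to the functions $\theta\in\Sigma$. It therefore contains all the probability measures on $\Sigma$. $\square$

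**Corollary 2.** *Let $g$ be smooth, in the setting of Theorem 3 or Theorem 4, and let $u\in\mathcal H$ have boundary measure $\mu$. The boundary point generates $\mathcal I$ modulo $P^u$. Hence the harmonic functions at bounded distance from $u$ are in bijection with $L^\infty(\mu)$, and $u$ is minimal if and only if $\mu$ is a Dirac mass.*

*Proof.* Let $\rho$ be a probability density with respect to $\nu_u$, and let $\rho'$ be its conditional expectation given the boundary point. By Theorem 2, $\rho\nu_u$ and $\rho'\nu_u$ are exit laws. They induce the same boundary measure, so $\rho=\rho'$. The other assertions follow from Theorem 1 and Corollary 1. $\square$

We finally treat the non-smooth operators (1) on a nilpotent group. We write
$$T_ah(x)=\sum_{e\in N}T_a(e)h(xe),\qquad Th=\max_{a\in\mathcal A}T_ah,$$
where $\mathcal A$ is finite and $T_a(e)>0$. Put $\lambda_a(\theta)=\sum_eT_a(e)\exp\theta(e)$, so that $\Sigma=\{\max_a\lambda_a=1\}$. For a measure $m$, let $\hat m(x)=\int e^{\theta(x)}dm(\theta)$.

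**Theorem 5.** *For such an operator $T$, the map*
$$m\longmapsto h_m=\lim_{k\to\infty}T^k\hat m$$
*is a bijection from the set of nonzero finite positive measures on $\Sigma$ onto the set of positive solutions of $h=Th$. Moreover, $\hat m/|\mathcal A|\le h_m\le\hat m$.*

*Proof.* By Lemma 4, we may assume that $S=\mathbb Z^d$, so that the operators $T_a$ commute. Put $\Sigma_a=\Sigma\cap\{\lambda_a=1\}$. We use the linear theorem of [4, 7]: every nonnegative solution of $h=T_ah$ equals $\hat m$ for a unique positive measure $m$ on $\{\lambda_a=1\}$.

*The boundary measure of a supersolution.* Let $h\ge0$ satisfy $Th\le h$, and put $\Pi_ah=\lim_nT_a^nh$. This decreasing limit is fixed by $T_a$, and satisfies $T_b\Pi_ah\le\Pi_ah$ for all $b$. So it is fixed by $T$.

Write $\Pi_ah=\hat m_a$. The integrals $\int\lambda_b^n\,dm_a$ are bounded in $n$, so $m_a$ is carried by $\Sigma_a$. For any measure $m$ on $\Sigma$, the function $\Pi_a\hat m$ is the transform of the restriction of $m$ to $\Sigma_a$. Since
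$$\Pi_a\Pi_bh=\inf_{i,j}T_a^iT_b^jh=\Pi_b\Pi_ah,$$
the measures $m_a$ and $m_b$ agree on $\Sigma_a\cap\Sigma_b$. They are thus the restrictions of a single measure $m(h)$ on $\Sigma$.

*Existence.* We have $T\hat m\le\hat m$, and each $\Pi_a\hat m$ is fixed by $T$. So $T^k\hat m$ decreases to a solution $h_m$ satisfying
$$\hat m/|\mathcal A|\le\max_a\Pi_a\hat m\le h_m\le\hat m.$$
Applying $\Pi_a$ shows that $m(h_m)=m$.

*Uniqueness.* Let $h$ be a positive solution, and let $h'\ge0$ satisfy $Th'\le h'$ and $m(h')\ge m(h)$. We show that $h'\ge h$. This implies that $m(h)\ne0$ and that $m(h)$ determines $h$, which will complete the proof.

Choose a maximizing action $a(x)$ for $h$ at each node. The chain with transition probabilities $T_{a(x)}(e)h(x+e)/h(x)$ is optimal for $\log h$. Along this chain, the quotient by $h$ of any nonnegative supersolution is a supermartingale.

Let $\mu_x$ be the law of $\Theta$ when the chain starts from $x$, given by Lemma 5. Taking the supersolution $h(\cdot+z)$, we get
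$$h(x+z)\ge h(x)\int e^{\theta\cdot z}d\mu_x(\theta).$$
Applying $\Pi_a$ in the variable $z$ gives $\Pi_ah(x)\ge h(x)\mu_x(\Sigma_a)$. Since $h'\ge\Pi_ah'\ge\Pi_ah$, we obtain
$$\frac{h'}{h}(X_n)\ge\max_a\mu_{X_n}(\Sigma_a).$$
By martingale convergence, the right side tends to $\max_a\mathbf 1_{\Theta\in\Sigma_a}=1$. The left side is a nonnegative supermartingale, so $h'\ge h$. $\square$

*Example 1.* On $\mathbb Z^2$, let $T_1$ give weight $2$ to each horizontal neighbour and weight $1$ to each vertical neighbour. Let $T_2$ exchange these weights. In the variable $u=\log h$, the equation
$$(T_1h)(T_2h)=80\,h^2$$
is the fixed point equation of a smooth operator. By Theorem 4, its positive solutions, up to scalar multiples, correspond exactly to the probability measures on the curve
$$(2\cosh\theta_1+\cosh\theta_2)(\cosh\theta_1+2\cosh\theta_2)=20.$$
With $\sigma=2+\sqrt3$, the functions $h_1=\sigma^{x_1}$ and $h_2=\sigma^{x_2}$ correspond to two Dirac masses. Their sum is not a solution: at the origin, the two sides of the equation are $324$ and $320$. So the correspondence is not given by superposition.

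The same two functions solve $\max(T_1h,T_2h)=10h$. Their sum is now a supersolution, since $18<20$ at the origin and each summand is a supersolution for both actions. By Theorem 5, value iteration reduces it to the unique solution whose boundary measure is the sum of the two Dirac masses.

Finally, consider $g(u)(x)=\max(u(x-1),u(x+1))-1$ on $\mathbb Z$, which satisfies (A1) and (7), but not (A2). The functions $|x-k|-k$, for $k\ge1$, are distinct elements of $\mathcal H$ with the same optimal trajectory from $0$. Without strong convexity, the exit law need not determine the harmonic function.
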